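# CARDINAL VALUES FROM ORDINAL PREFERENCES UNDER GAUSSIAN-PROCESS PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent approach to black-box optimization asks a language model to write a program that compares candidate solutions, and converts the comparisons into a Gaussian-process prior over objective values. The comparisons of a deterministic program are unchanged by any increasing transformation of its score, so they appear unable to say how much better one candidate is than another. We show that, under the prior, they can. In dimension $d\ge2$, every continuously differentiable Gaussian process with nondegenerate gradients is almost surely determined, up to an additive constant, by the order of its values. We then find the rate of recovery from $M$ random comparisons. For the squared-exponential kernel, the posterior standard deviation of a value difference has exact order $(\log\log M/\log M)^{d/2}$, although the ranking error is at most $M^{-1+o(1)}$. For Matérn kernels of smoothness $\nu>2$, the rate is $M^{-\min(\nu,d/2)/(\nu+d)+o(1)}$. Beyond $\nu=d/2$, smoother objectives are therefore harder to calibrate.

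## 1 INTRODUCTION

When objective evaluations are expensive, Bayesian optimization benefits from any information available before the first query. Anonymous (2027) obtains such information from a coding agent. The agent writes an executable comparison procedure, the procedure labels many random pairs, and Gaussian-process (GP) preference learning (Chu & Ghahramani, 2005) turns the labels into a prior for the objective.

That prior is used numerically. Its mean is subtracted from observed objective values, and its regret guarantee assumes closeness to the objective in a quadratic norm. Its input, however, is ordinal. Standard recovery guarantees bridge this gap by assuming random labels with a known link function, so that the frequency of a preference reveals its strength (Kayal et al., 2025; Pukdee et al., 2026). A deterministic program supplies no such frequencies. For consistent preferences, the usual position is that utility is defined only up to an increasing transformation (Benavoli & Azzimonti, 2026).

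This raises the question we study: **if the comparison program is run on more and more pairs, does the elicited distribution learn the values of the objective, and how fast?** Our contributions are the following.

- **Order determines value.** For $d\ge2$, the exact preference posterior recovers the objective up to an additive constant. Neither stationarity nor a spectral condition is needed.
- **Sharp calibration rates.** We prove matching upper and lower bounds for random pairs. They match up to constants for the squared-exponential kernel used by Anonymous (2027), and in the exponent for Matérn kernels with $\nu>2$.
- **Limits of elicitation.** Recovery fails in one dimension and under every finite-rank prior. Ranking accuracy can also improve exponentially faster than calibration, so it is weak evidence of numerical alignment.

## 2 PROBLEM SETUP

Let $\mathcal X=[0,1]^d$ and $f\sim\mathcal{GP}(0,k_0)$, and write $f^\circ=f-\int_{\mathcal X}f$. The pairs $(X_i,Y_i)$ are independent, uniform on $\mathcal X^2$, and independent of $f$. The preference data are

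$$\mathcal D_M=\{(X_i,Y_i,s_i)\}_{i\le M},\qquad s_i=\operatorname{sign}\big(f(Y_i)-f(X_i)\big).$$

Equivalently, the program compares an arbitrary, unknown, strictly increasing function of $f$. The *elicited distribution* is the exact conditional law of $f$ given $\mathcal D_M$.

For a fresh uniform pair $(X,Y)$, define

$$\Delta=f(X)-f(Y),\qquad \sigma_M^2=\operatorname{Var}(\Delta\mid\mathcal D_M,X,Y).$$

We write $\sigma_M\asymp_P r_M$ if both $\sigma_M/r_M$ and $r_M/\sigma_M$ are bounded in probability. The squared-exponential kernel is $\exp(-|x-y|^2/2\ell^2)$. The Matérn-$\nu$ kernel has spectral density proportional to $(\ell^{-2}+|\omega|^2)^{-\nu-d/2}$. The dimension and kernel are fixed as $M\to\infty$.

## 3 METHOD

### 3.1 From Directions to Lengths

The order of $f$ reveals the direction of its gradient. What appears to be missing is the length. Write $\nabla f(z_j)=r_j\theta_j$ at $n$ distinct points, with $|\theta_j|=1$. Conditional on the directions, the density of the lengths is a Gaussian factor multiplied by the polar Jacobian $\prod_j r_j^{d-1}$. The Jacobian alone forces

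$$\operatorname{Var}\Big(\frac1n\sum_{j=1}^n\log r_j\ \Big|\ \theta_1,\dots,\theta_n\Big)\le\frac1{(d-1)n}.\tag{1}$$

This bound does not depend on the kernel or on the spacing of the points. Letting many points approach one location therefore determines the gradient length there.

### 3.2 Finitely Many Comparisons

Finite data confine Gaussian coordinates to short intervals. The widths of these intervals take the place of the Jacobian, and Lemma 2 gives the corresponding version of (1). If $n$ coordinates are confined, values can be calibrated to accuracy $n^{-1/2}$, apart from the error in learning the order itself.

Conversely, suppose the data depend on only $n$ standard Gaussian coordinates. Comparisons cannot see the length of that vector, whose relative fluctuation is of order $n^{-1/2}$. Smooth kernels expose few coordinates to random comparisons, which explains their slow rates.

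## 4 THEORETICAL ANALYSIS

We ask in turn whether values are identified, how quickly they are learned, and when identification fails. Appendix B develops the tools and Appendix C gives the proofs.

**Assumption 1** (Nondegenerate gradients). The dimension is $d\ge2$, and $f$ has $C^1$ paths. For any distinct interior points $z_1,\dots,z_n$, the vector $(\nabla f(z_j))_{j\le n}$ has nonsingular covariance.

A stationary $C^1$ process with positive spectral density satisfies the last condition, because the functions $\omega_k e^{i\omega\cdot z_j}$ are linearly independent. This covers the squared-exponential kernel and Matérn kernels with $\nu>1$.

**Theorem 1.** *Under Assumption 1, $f^\circ$ is almost surely a measurable function of $\mathcal D_\infty$. Almost surely, $\mathbb E[f^\circ\mid\mathcal D_M]\to f^\circ$ in $C^1(\mathcal X)$, and the conditional law of $f^\circ$ converges weakly to the point mass at $f^\circ$.*

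*More generally, suppose $(f,g)$ is jointly Gaussian, $f$ is continuous, $g$ satisfies Assumption 1, and the labels compare any strictly increasing function of $g$. Then the elicited distribution converges weakly, almost surely, to the Gaussian law of $f$ given $g^\circ$.*

The second statement describes an imperfect agent with latent score $g$. Anonymous (2027, Appendix E.4) compares preferences with numerical agent scores experimentally. In this model, unlimited preferences carry exactly the information in the correctly calibrated, centered score.

**Theorem 2.** *Let $d\ge2$.*

*(a) For the squared-exponential kernel,*
$$\sigma_M\asymp_P\Big(\frac{\log\log M}{\log M}\Big)^{d/2},$$
*while the Bayes predictor of $\operatorname{sign}\Delta$ errs with probability $O((\log M)^{d+1}/M)$.*

*(b) For the Matérn kernel with $\nu>2$,*
$$\sigma_M=M^{-\frac{\min(\nu,\,d/2)}{\nu+d}+o_P(1)}.$$

Part (b) has two regimes. For $\nu<d/2$, the main uncertainty is unresolved local variation. For $\nu>d/2$, it is the map from ranks to values. The exponent never exceeds $1/3$, attains that value at $\nu=d/2$, and tends to zero as $\nu\to\infty$.

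The last result shows that neither the dimension condition nor nondegeneracy can be dropped from Theorem 1.

**Proposition 1.** *(a) If $d=1$, then $\mathcal D_\infty$ does not determine $f^\circ$ for the squared-exponential kernel or for Matérn kernels with $\nu>1$.*

*(b) If $f=\phi^\top v$ with $v\sim\mathcal N(0,I_m)$, then $\mathbb E\sigma_M^2\ge c\,\mathbb E\Delta^2/m$ for every $M$, where $c>0$ is an absolute constant.*

Part (b) applies to the $m$-dimensional inducing component through which sparse preference learning models its labels.

## 5 CONCLUSION

Under a nondegenerate GP prior in at least two dimensions, deterministic comparisons determine all differences of objective values. For smooth kernels, this calibration is much slower than learning to rank.

**Limitations.** The results concern a function drawn from the prior. They cannot hold for every fixed function, since $f$ and $2f$ produce the same labels. The unit of measurement comes from the kernel, so an unknown amplitude and offset must still be learned from evaluations. The rates are asymptotic in fixed dimension and do not predict performance at a particular budget. We do not analyze abstentions or the probit–Laplace approximation. For $1<\nu\le2$, Theorem 1 and the lower bound in Theorem 2(b) hold, but we do not prove the upper bound.

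## A RELATED WORK

**Preference learning.** Benavoli & Azzimonti (2026) survey GP preference models, including the noiseless model used here. Pukdee et al. (2026) bound the error in score differences for data consistent with a Bradley–Terry model. Kayal et al. (2025) prove kernel regret bounds under such feedback. We know of no earlier consistency theorem or rate for value differences under a GP prior with deterministic labels.

**Reconstruction from qualitative data.** Zero crossings determine suitable band-limited signals (Curtis & Oppenheim, 1987), and distance comparisons asymptotically determine Euclidean configurations (Kleindessner & von Luxburg, 2014). Both results use algebraic or geometric structure and leave the scale free. Closest in spirit to Theorem 1 is Aru & Junnila (2020), who recover the gradient of a log-correlated field from its imaginary exponential when $d\ge2$. Their field is rough and their transformation is known.

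**Fixed-domain inference.** One realization of a Gaussian field can identify its amplitude (Stein, 1999) or a deformation of its domain (Anderes & Chatterjee, 2009). Those results use numerical values. Azaïs et al. (2025) estimate anisotropy parameters from level-set normals. Here the target is the path itself. Singularity of the laws of $f$ and $h\circ f$ for each fixed $h$ would not suffice, because a competing transformation may depend on the path.

## B TECHNICAL TOOLS

Throughout this appendix, $d\ge2$ and $k_0$ is one of the kernels in Theorem 2. Fix a noninteger $\gamma\in(2,\nu)$ in the Matérn case, and put $\gamma=d+3/2$ in the squared-exponential case. Then $f\in C^\gamma$ almost surely (Da Costa et al., 2023), and $\mathbb E\|f\|_{C^\gamma}^2<\infty$ by Fernique's theorem. Constants $c,C$ never depend on $M$.

### B.1 Concentration of Interval Widths

**Lemma 1** (Independent coordinates). *Suppose $e_1,\dots,e_n$ lie in the RKHS $\mathcal H$ of $k_0$ and $\|\sum a_je_j\|_{\mathcal H}\le|a|$ for all $a$. Then, on an enlarged probability space,*
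$$f=Z+\sum_j\xi_je_j,$$
*where $Z$ is Gaussian and independent of $\xi\sim\mathcal N(0,I_n)$. For the Matérn kernel, one may take $e_j=c_\psi\delta^\nu\psi((\cdot-z_j)/\delta)$, for fixed $\psi\in C_c^\infty$ and $\delta\le1$, whenever the supports have disjoint interiors.*

*Proof.* The hypothesis says that $\sum e_j\otimes e_j\preceq I$ on $\mathcal H$. Hence $k_0(x,y)-\sum e_j(x)e_j(y)$ is a covariance, which we assign to $Z$.

For integer $p\ge0$, disjointness gives
$$\Big\|\sum_j a_j\psi((\cdot-z_j)/\delta)\Big\|_{H^p}\le C\delta^{d/2-p}|a|.$$
Interpolation extends this to real $p\ge0$. The Matérn RKHS has $p=\nu+d/2$. ∎

The next proof adapts Maurey's (1991) derivation of concentration from the Prékopa–Leindler inequality. That inequality states that nonnegative measurable functions with $h(\frac{z+z'}2)^2\ge h_0(z)h_1(z')$ satisfy $(\int h)^2\ge\int h_0\int h_1$.

**Lemma 2** (Widths concentrate). *There is an absolute $c_0\in(0,1)$ with the following property. Let $Z$ be a Gaussian vector independent of $\xi\sim\mathcal N(0,I_n)$. Let $D$ be a discrete random variable whose level events are, up to null sets, of the form*
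$$\{Z\in\mathcal K,\ \ \xi_j^-(Z)<\xi_j<\xi_j^+(Z)\text{ for all }j\},$$
*with $\mathcal K$ convex, $\xi_j^-$ convex or identically $-\infty$, and $\xi_j^+$ concave or identically $+\infty$. Put $W_j=\xi_j^+(Z)-\xi_j^-(Z)$ and, for $b\ge1$,*
$$\mathcal A=\{\max_j|\xi_j|\le b,\ \max_jW_j\le c_0/b\}.$$
*Let $\chi:(0,\infty]\to[0,1]$ be such that $u\mapsto\chi(e^u)$ is $1$-Lipschitz. Let $S=\sum_j a_j(D)\chi(W_j)$, where $|a(D)|\le\bar a$. Then some function $\hat S(D)$ satisfies*
$$\mathbb E\big[(S-\hat S(D))^2\mathbf 1_{\mathcal A}\big]\le36\bar a^2.$$

*Proof.* Let $\Gamma(x,w)$ be the standard Gaussian mass of the interval with center $x$ and width $w$. Then
$$\log\frac{\Gamma(x,w)}{\sqrt w}=\text{const}-\frac{x^2}2+\frac{\log w}2+\Lambda(xw,w^2),\qquad \Lambda(p,q)=\log\int_{-1/2}^{1/2}e^{-pu-qu^2/2}\,du.$$
Consider the rectangle $|x|\le2b$, $0<w\le c_0/b$. There the Hessian, multiplied on both sides by $\operatorname{diag}(1,w)$, equals $\operatorname{diag}(-1,-\tfrac12)+O(c_0)$, because $\Lambda$ is smooth. For small $c_0$, the function $\Gamma/\sqrt w$ is thus log-concave on the rectangle.

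Fix a value of $D$. The conditional density $\pi$ of $Z$ on its linear support is proportional to a Gaussian density, times $\mathbf 1_{\mathcal K}$, times the product of the $n$ interval masses. Let $\mathcal K_0\subset\mathcal K$ be the set where all centers and widths lie in the rectangle. On $\mathcal A$ we have $Z\in\mathcal K_0$.

For $z,z'\in\mathcal K_0$, each interval at $(z+z')/2$ contains the average of the intervals at $z$ and $z'$. With $u_j=\log(W_j(z)/W_j(z'))$, this gives
$$\pi\Big(\frac{z+z'}2\Big)^2\ge\pi(z)\pi(z')\prod_j\cosh(u_j/2).$$
Since $\log\cosh(u/2)\ge\min(u^2,1)/9$, Cauchy–Schwarz bounds the product below by $\exp\{(S(z)-S(z'))^2/9\bar a^2\}$.

Let $\hat S$ be the least median of $S$ under $\pi$ restricted to $\mathcal K_0$, or zero if this set is null. For $t>0$, Prékopa–Leindler yields
$$\pi(\mathcal K_0,\,S\ge\hat S+t)\ \pi(\mathcal K_0,\,S\le\hat S)\le e^{-t^2/9\bar a^2}.$$
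The first factor is at most the second, so it is at most $e^{-t^2/18\bar a^2}$. The lower tail is bounded in the same way. Integrating the two tails proves the claim. ∎

### B.2 Local Rank Coordinates

Let $S=I_S\times C_S$ be a box, with $I_S$ an interval, and suppose $\partial_1g>0$ on $S$. Define
$$F_g^S(t)=|\{y\in S:g(y)\le t\}|,\qquad V_g^S=F_g^S\circ g,\qquad Q_g^S=(F_g^S)^{-1}\ \text{ on }(0,|S|).$$
The rank $V_g^S$ depends only on the order of $g$, and $Q_g^S$ converts ranks into values. A level $t$ *crosses* $S$ if $g<t$ on the left face of $S$ and $g>t$ on the right face.

A *chart* consists of a class
$$\mathcal C=\{g:\|g-f_0\|_{C^1}<\eta,\ \|g\|_{C^\gamma}\le L\},$$
disjoint closed boxes $A,R$ in the open cube, an open set $\Omega\subset\mathcal X$, and compact intervals $U^A,U^R,U'$. After a symmetry of the cube, the following must hold uniformly over $g\in\mathcal C$.

- **(C1)** $\partial_1g\ge c$ on $A\cup R$, and $g$ maps Lebesgue measure on $\Omega$ to a measure with density at most $C$.
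- **(C2)** For $S\in\{A,R\}$, $V_g^S(\Omega)\subset U^S$, and $Q_g^S(u)$ crosses $A$ for all $u$ in a fixed neighborhood of $U^S$.
- **(C3)** $V_g^R(A)\subset U'$, and $Q_g^R(u)$ crosses $R$ for all $u$ in a fixed neighborhood of $U'$.

Constants may now depend on the chart. By (C1), $F_g^S$ is uniformly Lipschitz. A crossing level set is a graph $x_1=y(t,x')$ over $C_S$, and $F_g^S(t)=\int_{C_S}(y(t,x')-\min I_S)\,dx'$. By the implicit function theorem, on crossing levels and their ranks, $F_g^S$ and $Q_g^S$ are bounded in $C^\gamma$ and have derivatives in $[c,C]$.

Selections from $\mathcal C$ below can be made from a countable $C^1$-dense subset, which ensures measurability.

**Lemma 3** (Learning ranks). *Put $\varepsilon=M^{-\gamma/(\gamma+d)}$. Fix a chart, $S\in\{A,R\}$, and a measurable set $E\subset\mathcal X$. Given $f\in\mathcal C$, with probability tending to one uniformly in $f$ and $E$, every $g\in\mathcal C$ that reproduces the labels in $E\times S$ satisfies*
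$$\|V_g^S-V_f^S\|_{L^1(E)}\le C\varepsilon.$$
*The same holds for a $\mathrm{Poisson}(M/2)$ number of pairs.*

*Proof.* We use a standard covering argument (cf. Benedek & Itai, 1991). The class $\mathcal C$ has a sup-norm $\varepsilon$-net $\{g_k\}\subset\mathcal C$ of size at most $\exp(C\varepsilon^{-d/\gamma})=\exp(CM\varepsilon)$ (Kolmogorov & Tikhomirov, 1959).

The band $\{(x,y)\in E\times S:|g_k(x)-g_k(y)|\le2\varepsilon\}$ has measure $O(\varepsilon)$. Let $E_k\subset E\times S$ be the set outside this band where $g_k$ and $f$ order the pair differently. For large $C'$, a union bound shows that, with probability tending to one, every $E_k$ of measure above $C'\varepsilon$ contains a sampled pair.

If $g$ reproduces the labels and $\|g-g_k\|_\infty\le\varepsilon$, then $E_k$ contains no sampled pair. So $g$ and $f$ disagree on a subset of $E\times S$ of measure $O(\varepsilon)$. This measure bounds the stated norm. ∎

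**Lemma 4** (Reduction to one chart). *Let $r=r_M\ge\varepsilon$. Suppose that for every chart there are $S\in\{A,R\}$ and a possibly randomized estimator $\hat Q$, based on $\mathcal D_M$, such that*
$$\inf_{a\in\mathbb R}\|\hat Q-Q_f^S-a\|_{L^1(U^S)}=O_P(r)\quad\text{on }\{f\in\mathcal C\}.\tag{2}$$
*Then $\sigma_M=O_P(r)$.*

*Proof.* **Charts exist.** Let $N_k$ count the points of the grid of mesh $1/k$ at which $|\nabla f|\le L\sqrt d/k$. The gradient has bounded density, so $\sup_k\mathbb EN_k<\infty$. When $\nabla f$ is $L$-Lipschitz, the number of critical points is at most $\liminf N_k$. By Fatou's lemma, $f$ almost surely has finitely many critical points.

Every level $t\in(\min f,\max f)$ disconnects the open cube. Since $d\ge2$, its level set there is infinite, and so contains a noncritical point $z=(z_1,z')$. Assume by symmetry that $\partial_1f(z)>0$. Choose a short interval $I_R$ centered at $z_1$, its concentric half $I_A$, and disjoint cubes $C_A,C_R$ sufficiently close to $z'$.

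All levels in some compact neighborhood $J$ of $t$ then cross $A$. All levels in some compact neighborhood $J'$ of $f(A)$ cross $R$. Put $U^S=F_f^S(J)$ and $U'=F_f^R(J')$. Conditions (C1)–(C3) hold in a $C^1$-neighborhood of $f$ if $\Omega$ is a finite union of small boxes around noncritical points with values in $\operatorname{int}J$.

Almost surely, $f(X)$ and $f(Y)$ lie in $(\min f,\max f)$. Cover the interval between them by a finite chain of sets $\operatorname{int}J$, and choose a noncritical point at a level in each overlap. This gives charts $1,\dots,p$ with
$$f\in\bigcap_k\mathcal C_k,\qquad X\in\Omega_1,\qquad Y\in\Omega_p,\qquad\Omega_k\cap\Omega_{k+1}\ne\emptyset.\tag{3}$$
All choices tolerate small perturbations. We may therefore use rational parameters and polynomials $f_0$ with rational coefficients. Thus countably many events of the form (3) cover almost all outcomes.

**Estimation on one event.** In each chart choose $\hat g\in\mathcal C$ reproducing the labels, and put $\hat f=\hat Q\circ V_{\hat g}^S$. On $\Omega$,
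$$|\hat f-f-a|\le|(\hat Q-Q_f^S-a)(V_{\hat g}^S)|+C|V_{\hat g}^S-V_f^S|.$$
The image of Lebesgue measure on $\Omega$ under $V_{\hat g}^S$ has bounded density. By (2) and Lemma 3, $\inf_a\|\hat f-f-a\|_{L^1(\Omega)}=O_P(r)$.

Shift consecutive estimators so that their means agree on $\Omega_k\cap\Omega_{k+1}$. One constant $a$ then serves for all of them. Since $(X,Y)$ is independent of $f$ and the estimators, Markov's inequality shows that $\hat\Delta=\hat f_1(X)-\hat f_p(Y)$ has error $O_P(r)$ on the event $\mathcal E$ in (3).

**From estimation to variance.** Given $(\mathcal D_M,X,Y)$, the variable $\Delta$ is a linear image of a Gaussian vector restricted to a convex cone. Its density is log-concave, and hence bounded by $1/\sigma_M$ (Lovász & Vempala, 2007, Lemma 5.5). Consequently,
$$\mathbb P(\mathcal E,\ \sigma_M>Tr)\le\mathbb P(\mathcal E,\ |\hat\Delta-\Delta|>\sqrt T\,r)+2/\sqrt T.$$
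Finitely many events $\mathcal E$ cover any probability below one, so $\sigma_M=O_P(r)$. ∎

## C PROOFS FOR SECTION 4

### C.1 Proof of Theorem 1

We use the Brascamp–Lieb inequality (Brascamp & Lieb, 1976; Bobkov & Ledoux, 2000). For a probability density proportional to $e^{-\Psi}$ on an open convex set, with $\nabla^2\Psi\succ0$, it states that
$$\operatorname{Var}G\le\mathbb E\big[\nabla G^\top(\nabla^2\Psi)^{-1}\nabla G\big]$$
for smooth square-integrable $G$. Related variance bounds for logarithms of concave functions appear in Nguyen (2014).

Given the directions in Section 3.1, the lengths have density proportional to $e^{-\Psi}$ on $(0,\infty)^n$, where
$$\Psi(r)=\tfrac12r^\top B_\theta r-(d-1)\sum_j\log r_j,\qquad B_\theta\succ0.$$
Thus $\nabla^2\Psi\succeq(d-1)\operatorname{diag}(r_j^{-2})$. Taking $G=n^{-1}\sum\log r_j$ proves (1).

The sampled pairs are almost surely dense in $\mathcal X^2$. Whenever $f(x)\ne f(y)$, the sign of $f(y)-f(x)$ is therefore the limit of the labels of the nearest sampled pairs. For a fixed interior point $z$ and rational $v\ne0$, almost surely
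$$\operatorname{sign}(v\cdot\nabla f(z))=\lim_k\operatorname{sign}\big(f(z+v/k)-f(z)\big).$$
Hence the direction of $\nabla f(z)$ is measurable with respect to the completion $\mathcal F$ of $\sigma(\mathcal D_\infty)$.

By (1), $n^{-1}\sum_j\log|\nabla f(z_j)|$ lies within $L^2$-distance $((d-1)n)^{-1/2}$ of $L^2(\mathcal F)$. Keep $n$ fixed and let the distinct points $z_j$ tend to $z$. The average converges almost surely to $\log|\nabla f(z)|$. It also converges in $L^2$: the one-point gradient covariances are bounded and uniformly nonsingular near $z$, so the fourth moments are bounded. Letting $n\to\infty$ gives $\log|\nabla f(z)|\in L^2(\mathcal F)$.

The gradient is now $\mathcal F$-measurable on a countable dense set, so $f^\circ$ is $\mathcal F$-measurable. Fernique's theorem and martingale convergence in the separable space $C^1(\mathcal X)$ give convergence of the means. Martingale convergence for a countable convergence-determining family of test functions gives convergence of the laws.

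For the last statement, the same argument shows that $\mathcal F$ is generated, up to null sets, by $g^\circ$ and the pairs. The pairs are independent of $(f,g)$, so the limiting law is that of $f$ given $g^\circ$. ∎

### C.2 Proof of Theorem 2: Lower Bounds and Ranking Error

By conditional Chebyshev, $\mathbb P(\sigma_M\le\rho/2)\le\frac43\mathbb P(|\hat\Delta-\Delta|\le\rho)$ for the posterior mean $\hat\Delta$. It therefore suffices to bound the accuracy of arbitrary estimators.

Both kernels satisfy $\operatorname{Var}(f(x)-f(y))\ge c|x-y|^2$ on $\mathcal X$. As $d\ge2$, uniformly in $x$,
$$\mathbb P(|f(x)-f(Y_i)|\le t)\le Ct\int_{\mathcal X}|x-y|^{-1}dy\le Ct.\tag{4}$$

**Unobserved scale.** Suppose $f=h+w$, where $h=\sum_{i\le N}\zeta_i\phi_i$, $\zeta\sim\mathcal N(0,I_N)$, and $w$ is an independent centered GP with $\sup_x\operatorname{Var}w(x)\le\tau^2\to0$. We claim that
$$1/\sigma_M=O_P\big(\sqrt{N+M\tau\log M}\big).\tag{5}$$

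Put $t=\tau\log M$, and let $I$ be the set of indices with $|h(X_i)-h(Y_i)|\le t|\zeta_1|$. With probability tending to one,
$$\max_i|w(X_i)-w(Y_i)|\le4\tau\sqrt{\log M}<t|\zeta_1|.$$
On this event, the labels outside $I$ agree with those of $h$. The pairs in $I$ have $|f(X_i)-f(Y_i)|\le2t|\zeta_1|$, so $|I|=O_P(Mt)$ by (4).

Condition on all pairs, including $(X,Y)$. Append to $\zeta$ an orthonormal Gaussian basis for the span of $\{w(X_i)-w(Y_i):i\in I\}$, and call the resulting vector $\Xi$. For each fixed set $I_0$, the event $\{I=I_0\}$ is a cone in the corresponding standard Gaussian vector. Given $\Theta=(\text{pairs},I,\Xi/|\Xi|)$, the length $|\Xi|$ therefore has a chi distribution with at most $N+|I|$ degrees of freedom. With probability tending to one, the data coincide with a function of $\Theta$.

Given $\Theta$, we can write $\Delta=a|\Xi|+e$. Here $a$ is determined by $\Theta$, and $e$ is an independent centered Gaussian of variance at most $4\tau^2$. Chi densities are uniformly bounded, so every $\Theta$-measurable estimator satisfies
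$$\mathbb P(|\hat\Delta-\Delta|\le\rho\mid\Theta)\le C\rho/|a|.$$
Since $1/|a|=|\Xi|/|\Delta-e|=O_P(\sqrt{N+Mt})$, this proves (5).

For the squared-exponential kernel, an orthonormal basis of $\mathcal H$ is
$$\phi_\alpha(x)=e^{-|x|^2/2\ell^2}\frac{x^\alpha}{\ell^{|\alpha|}\sqrt{\alpha!}},\qquad\alpha\in\mathbb N_0^d.\tag{6}$$
Keeping $|\alpha|<K$ gives $N\le K^d$ and residual variance at most $(d/\ell^2)^K/K!$. With $K=\lceil7\log M/\log\log M\rceil$, we may take $\tau=M^{-3}$ for large $M$. Then (5) is the lower bound in (a).

For the Matérn kernel, let $h$ be the conditional mean given a regular grid of $N\asymp M^{d/(\gamma+d)}$ values. Comparison with piecewise polynomial interpolation allows $\tau=CN^{-\gamma/d}$. Letting $\gamma\uparrow\nu$ in (5) gives $\sigma_M\ge M^{-d/(2(\nu+d))-o_P(1)}$.

**Unobserved local variation.** In the Matérn case, condition on $(X,Y)$ and put $\delta=(M\log M)^{-1/(\nu+d)}$. By Lemma 1,
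$$f=Z+c_\psi\delta^\nu\xi\,\psi((\cdot-X)/\delta),$$
where $0\le\psi\le1$, $\psi(0)=1$, and $\psi$ is supported in the unit ball.

A pair can be labeled differently by $f$ and $Z$ only if it has an endpoint within $\delta$ of $X$ and $|f(X_i)-f(Y_i)|\le c_\psi\delta^\nu|\xi|$. By (4), the probability that this happens for some pair while $|\xi|\le\sqrt{\log M}$ is $O(M\delta^{\nu+d}\sqrt{\log M})=o(1)$.

So, with probability tending to one, the data coincide with data independent of $\xi$. When $|X-Y|>\delta$, we have $\Delta=Z(X)-Z(Y)+c_\psi\delta^\nu\xi$. Hence $1/\sigma_M=O_P(\delta^{-\nu})$, which completes the lower bound in (b).

**Ranking error.** Use the truncation of (6) above. A label differs from that of $h$ only if the pair's $w$-difference exceeds $t$ or its $f$-difference is at most $t$, in absolute value. For large $M$, this happens for some pair with probability at most $1/M$.

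Given the pairs, $h$ produces at most $(M+1)^N$ label vectors, by Sauer's lemma. The conditional entropy of all labels is thus at most $N\log_2(M+1)+2$ bits. The terms in its chain-rule expansion are nonincreasing by exchangeability. The next label therefore has conditional entropy $O(N\log M/M)$, which bounds its Bayes error.

### C.3 Proof of Theorem 2(a): Upper Bound

Fix a chart. We verify (2) with $S=A$. Let $K=\lfloor c_1\log M/\log\log M\rfloor$, with $c_1>0$ small, and let $z_1,\dots,z_n$ be a regular tensor grid in $A$ with $n=K^d$. For $2\le k\le d$, define the slope $\rho_k(g)=\partial_kg/\partial_1g$.

**Independent coordinates.** Let $L_j$ be the tensor Lagrange polynomial of $z_j$, and put
$$e_{jk}(x)=\vartheta\,e^{(|z_j|^2-|x|^2)/2\ell^2}(x_k-z_{j,k})L_j(x)^2.$$
The gradient of $e_{jk}$ is $\vartheta$ times the $k$th unit vector at $z_j$, and it vanishes at the other grid points. The polynomial factor has degree $O(K)$, and its absolute coefficients sum to at most $e^{CK\log K}$. By (6), the choice $\vartheta=e^{-C_1K\log K}$ gives $\sum\|e_{jk}\|_{\mathcal H}^2\le1$ for a suitable constant $C_1$. Lemma 1 applies.

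Put $\kappa=\vartheta/n^2$. Let $D$ record the signs of all $\partial_1f(z_j)$ and the integers $\lfloor\rho_k(f)(z_j)/\kappa\rfloor$. We have
$$\partial_1f(z_j)=\partial_1Z(z_j),\qquad\partial_kf(z_j)=\partial_kZ(z_j)+\vartheta\xi_{jk}.$$
So $D$ has the form required by Lemma 2, with affine endpoints and widths $W_{jk}=|\partial_1f(z_j)|/n^2$. Take $b=n$. On $\{f\in\mathcal C\}$, the event $\mathcal A$ fails with probability $o(1)$.

**The comparisons determine $D$.** Choose $\hat g\in\mathcal C$ reproducing the labels. By Lemma 3, $V_{\hat g}^R-V_f^R$ has $L^1(A)$ norm $O(\varepsilon)$. By (C3), it is bounded in $C^2(A)$. The interpolation inequality
$$\|\nabla v\|_\infty\le C\big(t^{-d-1}\|v\|_{L^1}+t\|v\|_{C^2}\big),\qquad0<t\le1,$$
bounds its gradient by $C\varepsilon^{1/(d+2)}$.

On $A$, we have $\rho_k(g)=\rho_k(V_g^R)$ and $\partial_1V_g^R\ge c$. The slopes of $\hat g$ and $f$ thus agree within $C\varepsilon^{1/(d+2)}$. Each $\rho_k(f)(z_j)$ is standard Cauchy. The probability that any of them lies this close to $\kappa\mathbb Z$ is $O(n\varepsilon^{1/(d+2)}/\kappa)$, which is $o(1)$ for small $c_1$. Hence, on $\{f\in\mathcal C\}$, we recover $D$ except with probability $o(1)$.

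**Recovering values.** For each value of $D$ attained in $\mathcal C$, fix a representative $g\in\mathcal C$. The slopes of $g$ and $f$ agree within $\kappa$ on the grid and are bounded in $C^d(A)$. Piecewise polynomial interpolation of degree $d-1$ shows that they agree within $C(\kappa+K^{-d})=O(1/n)$ throughout $A$.

For $u\in U^A$, the set $A\cap\{V_g^A=u\}$ is a graph $x_1=y_u(x')$. Along it,
$$\partial_k\big[f(y_u(x'),x')\big]=\partial_1f\,\big(\rho_k(f)-\rho_k(g)\big)=O(1/n).$$
The region to its left has volume $u$, and $f$ increases in $x_1$. So $Q_f^A(u)$ lies between the minimum and maximum of $f$ on the graph. With $u_0=\min U^A$, integration in $x_1$ gives
$$Q_f^A(u)-Q_f^A(u_0)=\frac1{|C_A|}\int_{A\cap\{u_0<V_g^A\le u\}}\partial_1f\,dx+O(1/n).$$

Replace $\partial_1f$ by its piecewise polynomial interpolant. The right side becomes
$$\sum_ja_j(D,u)\,\partial_1f(z_j)+O(1/n),\qquad|a_j(D,u)|\le C/n.$$
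On $\{f\in\mathcal C\}$, we have $\partial_1f(z_j)=L\chi(W_{j2})$ with $\chi(w)=\min(1,n^2w/L)$. For each $u$, Lemma 2 estimates this sum with mean squared error $O(1/n)$ on $\mathcal A\cap\{f\in\mathcal C\}$. Integrating over $u$ proves (2) with $r=(\log\log M/\log M)^{d/2}\asymp n^{-1/2}$. Lemma 4 finishes the proof. ∎

### C.4 Proof of Theorem 2(b): Upper Bound

Fix a chart. We verify (2) with $S=R$ and omit that superscript. Retain a $\mathrm{Poisson}(M/2)$ number of pairs, which is possible with probability tending to one. Set
$$K=\lfloor(M/\log^3M)^{1/(\nu+d)}\rfloor,\quad\delta=1/K,\quad n=K^d,\quad\mu=\frac{M|A|}{2n},\quad r=n^{-1/2}+\delta^\gamma.$$
Then $\mu\delta^\nu\ge c\log^3M$, and both $\varepsilon$ and $1/\mu$ are at most $r$ for large $M$.

Divide $A$ into $n$ congruent cells $B_j$, and write $\langle\cdot\rangle_j$ for the average over $B_j$. Define
$$P_g=1/Q_g',\qquad\lambda_j(g)=\langle P_g(V_g)\rangle_j,\qquad v_j=\langle V_f\rangle_j,\qquad H(\lambda)=\Big(\frac\lambda{1+\lambda}\Big)^2,$$
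$$T_g(u)=\frac1n\sum_j\mathbf 1\{v_j\le u\}H(\lambda_j(g)).$$
We first estimate $T_f$, and then recover $Q_f$ from it.

**Gaps around a tie.** Given $f\in\mathcal C$, consider the differences $f(y)-f(x)$ over sampled pairs in $B_j\times R$. They form Poisson processes, independent across $j$, with intensities
$$\frac M2\int_{B_j}F_f'(f(x)+t)\,dx=\mu\big(\lambda_j(f)+O(|t|)\big).$$
Let $w_j^\pm$ be the distances from zero to the nearest point on each side, and put $w_j=w_j^++w_j^-$. The two distances are independent, and
$$\mathbb P(\mu w_j^\pm>t\mid f)=e^{-\lambda_j(f)t}+O(t^2/\mu).$$
Integration against $e^{-t}$ gives $\mathbb E[e^{-\mu w_j}\mid f]=H(\lambda_j(f))+O(1/\mu)$. By conditional independence,
$$\Big\|\frac1n\sum_j\mathbf 1\{v_j\le\cdot\}e^{-\mu w_j}-T_f\Big\|_{L^1(U)}=O_P(r).\tag{7}$$
The intensities are at least $c\mu$ near zero. A union bound therefore gives $\max_jw_j\le C\log M/\mu$ with probability tending to one.

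**Estimating the gap statistic.** The gaps are not observed, but Lemma 2 estimates their weighted sums. Split the cells into $2^d$ classes according to the parities of their indices. For one class, apply Lemma 1 with bumps that equal $c_\psi\delta^\nu$ on $B_j$ and are supported in the concentric doubled cell. For large $M$, these bumps vanish on $R$.

Condition on the pairs, and let $D$ consist of the labels in $B_j\times R$ for cells in this class. Each label bounds a single $\xi_j$ by a linear function of $Z$. Hence Lemma 2 applies, with $W_j=w_j/(c_\psi\delta^\nu)$. Take $b=\log M$ and $\chi(W)=\exp(-\mu c_\psi\delta^\nu W)$. The bound on the gaps gives $\max_jW_j\le C/\log^2M$. So, on $\{f\in\mathcal C\}$, the event $\mathcal A$ fails with probability $o(1)$.

Using only $D$ and the pairs, choose $g\in\mathcal C$ reproducing $D$, and put $\hat v_j=\langle V_g\rangle_j$ for cells in this class. If no such $g$ exists, put $\hat v_j=0$. Applying Lemma 3 to each class gives
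$$n^{-1}\sum_j|\hat v_j-v_j|=O_P(r).$$
Replacing $v_j$ by $\hat v_j$ therefore changes the sum in (7), and every $T_g$ simultaneously, by $O_P(r)$ in $L^1(U)$. Write $\tilde T_g$ for the modified $T_g$, which is computable from the data.

For each class and each $u$, apply Lemma 2 with weights $\mathbf 1\{\hat v_j\le u\}/n$. Sum over classes, integrate over $u$, and use (7). This produces an estimator $\hat T$ with $\|\hat T-\tilde T_f\|_{L^1(U)}=O_P(r)$.

Among the functions in $\mathcal C$ that reproduce all labels, choose $\hat g$ to minimize $\|\hat T-\tilde T_g\|_{L^1(U)}$ within $r$. Since $f$ is a candidate, this choice and Lemma 3 give
$$\|T_{\hat g}-T_f\|_{L^1(U)}+\|V_{\hat g}-V_f\|_{L^1(A)}=O_P(r).\tag{8}$$

**Inversion.** Write $V=V_f$, $P=P_f$, $\hat P=P_{\hat g}$, and $\|\varphi\|_*=\inf_a\|\varphi-a\|_{L^1(U)}$. Put
$$E=H\circ\hat P-H\circ P,\qquad G(u)=\frac1{|A|}\int_A\mathbf 1\{V\le u\}E(V)\,dx.$$
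Near $U$, we have $G'=Em$, where $m=(F_f^A\circ Q_f)'/|A|$. By (C2), $m$ lies in $[c,C]$ and is bounded in $C^{\gamma-1}$ there. Thus $G$ is bounded in $C^\gamma$ near $U$.

Since $\hat P$ is Lipschitz on $U'$, (8) allows us to replace $\lambda_j(\hat g)$ by $\langle\hat P(V)\rangle_j$ in $T_{\hat g}$ at a cost of $O_P(r)$. The divided difference $H[\cdot,\cdot]$ is smooth and positive, and $P(V)$ and $\hat P(V)$ vary by $O(\delta)$ within a cell. Hence
$$H(\langle\hat P(V)\rangle_j)-H(\langle P(V)\rangle_j)=\big\langle(1+O(\delta))E(V)\big\rangle_j.$$

Cells with $V(B_j)\cap U=\emptyset$ contribute only constants to $G$ and to $T_{\hat g}-T_f$ on $U$. Every other cell has $V(B_j)$ inside the $C\delta$-neighborhood $U_\delta$ of $U$. For $x\in B_j$, the indicators $\mathbf 1\{v_j\le u\}$ and $\mathbf 1\{V(x)\le u\}$ differ on an interval of length $O(\delta)$. Summing over cells gives
$$\|G\|_*\le O_P(r)+C\delta\|G'\|_{L^1(U_\delta)}.\tag{9}$$

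For small $t\ge C\delta$, divide $U$ into intervals with lengths in $[t,2t]$. On the $t$-neighborhood of each, $G$ is within $O(t^\gamma)$ of its Taylor polynomial, and the derivatives agree within $O(t^{\gamma-1})$. Equivalence of norms on polynomials of fixed degree yields
$$\|G'\|_{L^1(U_\delta)}\le Ct^{-1}\|G\|_*+Ct^{\gamma-1}.$$
Take $t$ to be a sufficiently large multiple of $\delta$, and absorb the first term into the left side of (9). This gives $\|G\|_*=O_P(r)$.

Finally, on $U$,
$$(Q_{\hat g}-Q_f)'=\frac1{\hat P}-\frac1P=\beta G',\qquad\beta=-\frac1{P\hat P\,m\,H[\hat P,P]}.$$
The function $\beta$ is uniformly bounded and Lipschitz because $\gamma>2$. Integration by parts gives $\|Q_{\hat g}-Q_f\|_*\le C\|G\|_*=O_P(r)$, which is (2). By Lemma 4,
$$\sigma_M\le M^{-\min(\gamma,d/2)/(\nu+d)+o_P(1)}.$$
Letting $\gamma\uparrow\nu$ completes the proof. ∎

### C.5 Proof of Proposition 1

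(a) The restriction of $k_0(\cdot,2)$ to $[0,1]$ belongs to the RKHS and has strictly positive derivative. The RKHS lies in the $C^1$-support of $f$, so the event $\{f'>0\text{ on }[0,1]\}$ has positive probability. On this event, the labels are a fixed function of the pairs. The variable $f(1)-f(0)$ is atomless and independent of the pairs, so it cannot be determined by the data there.

(b) Given the pairs, the labels depend only on $v/|v|$. The length $|v|$ is independent of this direction, and $\Delta$ equals $|v|$ times a function of $(v/|v|,X,Y)$. Conditioning additionally on the direction can only reduce the expected conditional variance. Therefore
$$\mathbb E\sigma_M^2\ge\frac{\operatorname{Var}|v|}{m}\,\mathbb E\Delta^2.$$
The variance of a chi variable is positive for every $m$ and tends to $1/2$, so it is bounded below by an absolute constant. ∎
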